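# On Late Stopping in Gradient Descent Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the sample path of least square gradient descent in a reproducing kernel Hilbert space can move away from the population path. Let the kernel, the outputs and the step sizes be bounded by one. Let $m$ be the sample size, $s\ge1$ the sum of the step sizes, and $\tau=s/m$. In the worst case over kernels and distributions, the mean square $L^2$ distance between the two paths is, up to absolute constants,
$$\tau\log\bigl(2+\min\{\tau,m\}\bigr).$$
The lower bound is attained by linear regression on a unit ball whose dimension depends on $m$ and $s$. The same law holds for Tikhonov regularization. We also show that for each fixed kernel and distribution the distance tends to zero throughout the range $s=O(m)$. For the Gaussian kernel on an interval, a deterministic stopping rule is consistent for all distributions with bounded outputs if and only if $s\to\infty$ and $s=O(m)$.

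## 1. Introduction

Early stopping is analyzed in [Yao, Rosasco, and Caponnetto 2007] through two iterations started at the origin: gradient descent on the true risk, and gradient descent on the empirical risk. The distance between them is the *sample error*, and its growth is the reason to stop. In this paper we ask how fast it can grow, over the whole life of the algorithm. This also tells us how late one may stop.

Write $s$ for the sum of the step sizes, $m$ for the sample size, and $\tau=s/m$. The original bound on the squared sample error is of order $s^2/m$. Later work obtained optimal rates at a well chosen stopping time [e.g. Bauer, Pereverzev, and Rosasco 2007; Raskutti, Wainwright, and Yu 2014; Lin and Rosasco 2017; Lin, Rudi, Rosasco, and Cevher 2020]. Whole trajectories have been compared in particular models [e.g. Boncoraglio and Zdeborová 2026].

When only boundedness is assumed, there are two standard tools. The first compares the empirical and true covariance operators in all directions at once [Rudelson 1999]. It gives $O(\tau\log 2m)$ for $\tau\ge1$. The second is stability under the replacement of one example [Bousquet and Elisseeff 2002; Zhang 2003; Lei and Ying 2020]. It gives $O(\tau+\tau^2)$. See [Vaškevičius and Zhivotovskiy 2023] for a discussion of both tools in constrained and ridge regression. The first bound is linear in $\tau$ and the second has no logarithm, so one might expect the answer to be $\tau$.

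We show that a logarithm is necessary, but that for $\tau\le m$ it is the logarithm of $\tau$, not of $m$. At $\tau=\log m$, for example, both tools give $\log^2m$, whereas the true order is $\log m\,\log\log m$.

The mechanism is as follows. A region of probability $\mu/m$ is missed by the sample with probability about $e^{-\mu}$, and nothing holds the iterate down there. Missed regions with $\mu$ of order $\log m$ can exist, which explains the first bound. However, by time $s$ gradient descent can only exploit those with $\mu=O(\log(2+\tau))$. Most of our work consists in proving this for an arbitrary kernel, where there are no regions to count.

Three ideas are borrowed. We select the sample from a fixed double sample, as in [Steinke and Zakynthinou 2020]. We separate variables of large and small influence, as in [Friedgut 1998]. Our resampling step is modeled on the hybrid argument for quantum search [Bennett, Bernstein, Brassard, and Vazirani 1997].

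Section 2 states the results. Section 3 collects stability estimates, and Section 4 proves the central comparison of norms. Section 5 gives the lower bounds, Section 6 treats consistency, and Section 7 treats Tikhonov regularization. The Appendix states the classical inequalities used in Section 4.

## 2. Main Results

### 2.1. Problem Formulation and Notation

Let $X$ be a closed subset of a Euclidean space, $K$ a Mercer kernel on $X$, and $\mathcal H_K$ its reproducing kernel Hilbert space, with $K_x=K(x,\cdot)$. Let $\mathbf z=(x_i,y_i)_{i\le m}$ be drawn i.i.d. from a measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $\|f\|_{\mathbf z}^2=\frac1m\sum_if(x_i)^2$.

**Standing Assumption.** $K(x,x)\le1$ for all $x$, $|y|\le1$ almost surely, and the step sizes are deterministic numbers $\gamma_k\in(0,1]$.

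Other bounds on $K$ and $y$ reduce to these by scaling. The letters $c,C$ denote positive absolute constants, which we have not tried to optimize.

The sample and population paths start from $f_0^{\mathbf z}=f_0=0$ and follow
$$f^{\mathbf z}_{k+1}=f^{\mathbf z}_k-\frac{\gamma_k}{m}\sum_{i=1}^m(f_k^{\mathbf z}(x_i)-y_i)K_{x_i},\qquad f_{k+1}=f_k-\gamma_k\int(f_k(x)-y)K_x\,d\rho .$$
For a time $t$, put
$$s=s_t=\sum_{k<t}\gamma_k,\qquad \tau=\frac sm,\qquad r_t(\lambda)=\prod_{k<t}(1-\gamma_k\lambda).$$
Define operators on $\mathcal H_K$ by $P_xf=f(x)K_x$, $T=\int P_x\,d\rho_X$ and $T_{\mathbf z}=\frac1m\sum_iP_{x_i}$.

On $[0,1]$ we have $0\le r_t(\lambda)\le e^{-s\lambda}$ and $1-r_t(\lambda)\le s\lambda$. The spectral representation of the two paths therefore gives the following bounds [cf. Yao, Rosasco, and Caponnetto 2007, Propositions 4.2 and 4.5]:
$$
\begin{aligned}
&\|f_t^{\mathbf z}\|_{\mathbf z}\le1,&&\|f_t^{\mathbf z}\|_K^2\le s,&&\textstyle\sum_i(f_t^{\mathbf z}(x_i)-y_i)^2\le m,\\
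&\|f_t\|_\rho\le1,&&\|f_t\|_K^2\le s,&&\textstyle\int(f_t(x)-y)^2d\rho\le1 .
\end{aligned}\tag{1}
$$

### 2.2. The Worst Case Sample Error

**Main Theorem.** *For every sequence of step sizes in $(0,1]$, every $m\ge1$ and every $t$ with $s_t\ge1$,*
$$c\,\tau\log(2+\min\{\tau,m\})\le\sup_{X,K,\rho}\mathbb E\|f_t^{\mathbf z}-f_t\|_\rho^2\le C\,\tau\log(2+\min\{\tau,m\}),$$
*where the supremum is taken under the Standing Assumption. The lower bound holds for the linear kernel on a Euclidean unit ball of dimension depending on $m$ and $s_t$.*

The proof is assembled at the end of this section.

*Remark 2.1.* For $\gamma_k=(k+1)^{-\theta}$ with fixed $\theta\in[0,1)$, $\tau$ is of order $t^{1-\theta}/m$. Thus the Main Theorem is the sharp mean square form of the $L^2$ sample error bound in [Yao, Rosasco, and Caponnetto 2007, Theorem 2.9].

When $s$ is proportional to $m$, the worst case error does not tend to zero. For a fixed distribution it does.

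**Theorem 2.2 (Latest Stopping).** *Fix a sequence of step sizes in $(0,1]$.*

1) *For every $K,\rho$ satisfying the Standing Assumption and every $D<\infty$,*
$$\lim_{m\to\infty}\ \sup_{t:\,s_t\le Dm}\mathbb E\|f_t^{\mathbf z}-f_t\|_\rho^2=0 .$$

2) *Let $K$ be a Gaussian kernel of fixed width on $[0,1]$, and let $t:\mathbb N\to\mathbb N$ satisfy $\limsup s_{t(m)}/m=\infty$. There is a $\rho$ with noiseless outputs $\pm1$ such that $\|f^{\mathbf z}_{t(m)}\|_\rho\to\infty$ in probability along a subsequence.*

3) *For this kernel, a rule $t:\mathbb N\to\mathbb N$ satisfies $\mathbb E\|f^{\mathbf z}_{t(m)}-f_\rho\|_\rho^2\to0$ for every $\rho$ with bounded outputs if and only if $s_{t(m)}\to\infty$ and $s_{t(m)}=O(m)$.*

*Remark 2.3.* The eigenvalues of a Gaussian kernel decay so fast that polynomially many iterations fit very few components [Ma and Belkin 2017]. Part 2 shows that this does not permit later stopping when the marginal distribution is arbitrary.

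The Main Theorem rests on three statements. The first is the essential one.

**Theorem 2.4 (Norm Comparison).** *For all $m,t$, every nonrandom $h\in\mathcal H_K$ and every integer $j\ge1$,*
$$\mathbb E\|f_t^{\mathbf z}-h\|_\rho^2\le C\Bigl(\mathbb E\|f_t^{\mathbf z}-h\|_{\mathbf z}^2+\frac jm\,\mathbb E\|f_t^{\mathbf z}-h\|_K^2+(1+\tau)^52^{-j}\Bigr).$$

The second records what the two standard tools give. We include its proof for completeness.

**Proposition 2.5.** *For all $m,t$:*

1) $\mathbb E\|f_t^{\mathbf z}-f_t\|_\rho^2\le4(\sqrt\tau+\tau)^2$;

2) $\mathbb E\|f_t^{\mathbf z}\|_\rho^2\le C(1+\tau\log2m)$.

**Theorem 2.6 (Lower Bounds).** *Let $s\ge1$. Each of the following holds for some distribution and the linear kernel on some unit ball:*

1) $\mathbb E\|f_t^{\mathbf z}-f_t\|_\rho^2\ge c\min\{\tau,1\}$;

2) *if $\tau\ge1$, then* $\mathbb E\|f_t^{\mathbf z}\|_\rho^2\ge c\,\tau\log(2+\min\{\tau,m\})$.

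*Proof of the Main Theorem.* For $\tau\le1$, use the first parts of Proposition 2.5 and Theorem 2.6.

Let $\tau\ge1$ and $\ell=\log(2+\min\{\tau,m\})$. Take $h=0$ and $j=\lceil5\log_2(1+\tau)\rceil$ in Theorem 2.4. By (1),
$$\mathbb E\|f_t^{\mathbf z}\|_\rho^2\le C\tau\log(2+\tau).$$
Together with Proposition 2.5-2 and $\|f_t\|_\rho\le1$, this gives the upper bound.

By Theorem 2.6, the supremum is at least $c$ and also at least $\frac c2\tau\ell-1$. These two inequalities give the lower bound. ∎

## 3. Some Stability Estimates

### 3.1. A Perturbed Iteration

Put $\eta_k=\gamma_k/m$, so that $\sum_{k<t}\eta_k=\tau$. For a real sequence $a=(a_k)_{k<t}$ write
$$[a]=\Bigl(\sum_{k<t}\eta_ka_k^2\Bigr)^{1/2},$$
so that $\sum_{k<t}\eta_k|a_k|\le\sqrt\tau\,[a]$. Define
$$\pi_k(\lambda)=\prod_{k<n<t}(1-\gamma_n\lambda),\qquad u_k=1+s-s_{k+1}.$$
For $\lambda\in[0,1]$ we have $\lambda u_k\le e^{\lambda(s-s_{k+1})}$. Also $u_k\ge s-s_k$. Hence
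$$\lambda\pi_k(\lambda)\le\frac1{u_k},\qquad\sum_{k<t}\gamma_ku_k^{-\alpha}\le\frac{s^{1-\alpha}}{1-\alpha}\quad(0<\alpha<1).\tag{2}$$

**Lemma 3.1.** *Let $0\preceq A\preceq mI$, $d_0=0$ and $d_{k+1}=d_k-\eta_k(Ad_k+\chi_k)$. Then*

1) *for every $n\le t$,*
$$\|d_n\|_K^2+\sum_{k<n}\eta_k\langle d_k,Ad_k\rangle_K\le\Bigl(\sum_{k<t}\eta_k\|\chi_k\|_K\Bigr)^2;$$

2) $\|A^{1/2}d_t\|_K\le\sum_{k<t}\gamma_k(mu_k)^{-1/2}\|\chi_k\|_K$, *and these coefficients sum to at most $2\sqrt\tau$.*

*Proof.* We have $\|(I-\eta_nA)d\|_K^2\le\|d\|_K^2-\eta_n\langle d,Ad\rangle_K$. By the triangle inequality, the square root of the left side of part 1 grows by at most $\eta_n\|\chi_n\|_K$ at step $n$. Part 2 follows from $d_t=-\sum_k\eta_k\pi_k(A/m)\chi_k$ and (2). ∎

### 3.2. The Double Sample

Let $(x_{i\sigma},y_{i\sigma})$, for $i\le m$ and $\sigma=\pm1$, be $2m$ independent examples. Let $\varepsilon$ be uniform on $\{\pm1\}^m$ and independent of them. Denote by $f_k^\varepsilon$ the path trained on $(x_{i\varepsilon_i},y_{i\varepsilon_i})_{i\le m}$. The unselected points are independent test points.

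From here to the end of Section 4, the double sample is fixed and $\mathbb E_\varepsilon$ averages over $\varepsilon$. Let $\varepsilon^{(i)}$ be $\varepsilon$ with the $i$-th sign reversed. Define
$$e^\varepsilon_{i\sigma}=\bigl(f_k^\varepsilon(x_{i\sigma})-y_{i\sigma}\bigr)_{k<t},\qquad \Delta^i_k=f_k^\varepsilon-f_k^{\varepsilon^{(i)}},$$
$$W_i(\varepsilon)=[e^\varepsilon_{i\varepsilon_i}],\qquad V_i(\varepsilon)=[e^\varepsilon_{i,+1}]+[e^\varepsilon_{i,-1}],\qquad U_i=\sqrt\tau\bigl(W_i(\varepsilon)+W_i(\varepsilon^{(i)})\bigr).$$
By (1),
$$\sum_iW_i^2\le\tau m,\qquad\sum_i\mathbb E_\varepsilon U_i^2\le4\tau^2m.\tag{3}$$

**Proposition 3.2.** *The following hold.*

1) $\|\Delta_k^i\|_K\le U_i$ *for $k\le t$, and* $\sum_{l\ne i}[\Delta^i(x_{l\varepsilon_l})]^2\le U_i^2$.

2) $\sum_i\mathbb E_\varepsilon V_i^2\le4(1+\tau)^3m$.

3) $\sum_{i,l}\mathbb E_\varepsilon\bigl(W_l(\varepsilon)-W_l(\varepsilon^{(i)})\bigr)^2\le4(1+\tau)^2m$.

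4) *If $\varepsilon,\varepsilon'$ agree outside a set $J$, then for every $i$,*
$$W_i(\varepsilon)\le V_i(\varepsilon')+\sqrt\tau\sum_{l\in J}V_l(\varepsilon').$$

5) $\sum_{i,l,\sigma}\mathbb E_\varepsilon\Delta_t^i(x_{l\sigma})^2\le C(1+\tau)^3m$.

*Proof.* 1) The sequence $\Delta^i$ satisfies the recursion of Lemma 3.1 with $A=\sum_{l\ne i}P_{x_{l\varepsilon_l}}$ and
$$\chi^i_k=(e^\varepsilon_{i\varepsilon_i})_kK_{x_{i\varepsilon_i}}-(e^{\varepsilon^{(i)}}_{i,-\varepsilon_i})_kK_{x_{i,-\varepsilon_i}}.$$
Since $\sum_k\eta_k\|\chi_k^i\|_K\le U_i$, Lemma 3.1-1 gives both claims.

2) By part 1, $[e^\varepsilon_{i,-\varepsilon_i}]\le W_i(\varepsilon^{(i)})+\sqrt\tau U_i$. Hence $V_i\le(1+\tau)(W_i(\varepsilon)+W_i(\varepsilon^{(i)}))$, and (3) applies.

3) For $l\ne i$ the difference is at most $[\Delta^i(x_{l\varepsilon_l})]$ in absolute value, so these terms contribute at most $4\tau^2m$. The terms $l=i$ contribute at most $2\tau m$.

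4) The sequence $d_k=f_k^\varepsilon-f_k^{\varepsilon'}$ satisfies the recursion with $A=\sum_lP_{x_{l\varepsilon_l}}$ and
$$\chi_k=\sum_{l\in J}\Bigl((e^{\varepsilon'}_{l\varepsilon_l})_kK_{x_{l\varepsilon_l}}-(e^{\varepsilon'}_{l\varepsilon'_l})_kK_{x_{l\varepsilon'_l}}\Bigr).$$
Lemma 3.1-1 gives $[d(x_{i\varepsilon_i})]\le\sqrt\tau\sum_{l\in J}V_l(\varepsilon')$. It remains to note that $e^\varepsilon_{i\varepsilon_i}=e^{\varepsilon'}_{i\varepsilon_i}+d(x_{i\varepsilon_i})$.

5) The terms $l=i$ contribute at most $8\tau^2m$. By (1), $\sum_i\mathbb E_\varepsilon\|\chi_k^i\|_K^2\le4m$ for every $k$. Lemma 3.1-2 and Minkowski's inequality then bound the selected points:
$$\sum_{i\ne l}\mathbb E_\varepsilon\Delta_t^i(x_{l\varepsilon_l})^2\le16\tau m.\tag{4}$$

For the unselected points, let $i\ne l$ and $\Delta^{il}_k=\Delta_k^i(\varepsilon)-\Delta_k^i(\varepsilon^{(l)})$. This sequence satisfies the recursion with $A=\sum_{n\ne i,l}P_{x_{n\varepsilon_n}}$. Its forcing term is
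$$P_{x_{l\varepsilon_l}}\Delta^i_k(\varepsilon)-P_{x_{l,-\varepsilon_l}}\Delta^i_k(\varepsilon^{(l)})$$
plus the same expression with $i$ and $l$ exchanged. Each of these four terms evaluates a first difference at a selected point. Lemma 3.1-1, part 1 and (3) give
$$\sum_{i\ne l}\mathbb E_\varepsilon\|\Delta_t^{il}\|_K^2\le16\tau\sum_i\mathbb E_\varepsilon U_i^2\le64\tau^3m.$$
Finally, at $x_{l,-\varepsilon_l}$ write $\Delta_t^i(\varepsilon)=\Delta_t^i(\varepsilon^{(l)})+\Delta_t^{il}$. This point is selected by $\varepsilon^{(l)}$, so (4) bounds the first term. ∎

*Proof of Proposition 2.5-1.* The difference $d_k=f_k^{\mathbf z}-f_k$ satisfies the recursion with $A=mT_{\mathbf z}$ and
$$\chi_k=\sum_{i=1}^m\Bigl((f_k(x_i)-y_i)K_{x_i}-\int(f_k(x)-y)K_x\,d\rho\Bigr).\tag{5}$$
By (1), $\mathbb E\|\chi_k\|_K^2\le m$. Lemma 3.1-2 gives $\mathbb E\|d_t\|_{\mathbf z}^2\le4\tau$.

At the test point $x_{i,-\varepsilon_i}$ write $f_t^\varepsilon-f_t=(f_t^{\varepsilon^{(i)}}-f_t)+\Delta_t^i$. Averaged over $i$, $\varepsilon$ and the double sample, the two terms have mean squares at most $4\tau$ and $4\tau^2$. ∎

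## 4. Comparison of the Empirical and Population Norms

### 4.1. The Deficiency Operator

For $\mu\ge1$ define
$$B=\frac12\sum_{i,\sigma}P_{x_{i\sigma}}+\mu I,\qquad Q(\varepsilon)=I-B^{-1/2}\Bigl(\sum_iP_{x_{i\varepsilon_i}}+\mu I\Bigr)B^{-1/2}.$$
Eigenvalues of $Q$ near $1$ correspond to directions which the selected sample misses.

Define $R_i:\mathcal H_K\to\mathbb R^2$ by
$$R_iv=2^{-1/2}\bigl((B^{-1/2}v)(x_{i,-1}),\ (B^{-1/2}v)(x_{i,+1})\bigr).$$
Then $Q=\sum_i\varepsilon_iQ_i$ with $Q_i=R_i^*\operatorname{diag}(1,-1)R_i$, and
$$\sum_iR_i^*R_i\preceq I,\qquad\|R_i\|_{HS}^2\le\frac1\mu.\tag{6}$$
In this section we drop the subscript $K$ from norms of such vectors $v$. From (6) we get $\|Q\|\le1$ and $\sum_iQ_i^2\preceq\mu^{-1}I$. Moreover, for any index set $F$ and any signs,
$$\Bigl\|\sum_{l\in F}\pm Q_lv\Bigr\|^2\le\sum_{l\in F}\|R_lv\|^2.\tag{7}$$

The next lemma is the usual estimate for raising and lowering the degree of a Walsh polynomial.

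**Lemma 4.1.** *For nonrandom $v$ and $j\ge1$, $\ \mathbb E_\varepsilon\|Q^jv\|^2\le(4j/\mu)^j\|v\|^2$.*

*Proof.* Let $p=\sum_Sp_S\prod_{l\in S}\varepsilon_l$ be an $\mathcal H_K$-valued polynomial of degree less than $j$. The coefficient of $Qp$ at $S$ is
$$\sum_{l\in S}Q_lp_{S\setminus l}+\sum_{l\notin S}Q_lp_{S\cup l}.$$
The squared norm of the first sum is at most $j\sum_{l\in S}\|Q_lp_{S\setminus l}\|^2$. That of the second is at most $\mu^{-1}\sum_{l\notin S}\|p_{S\cup l}\|^2$. Summed over $S$, each bound is at most $(j/\mu)\mathbb E_\varepsilon\|p\|^2$. Thus $\mathbb E_\varepsilon\|Qp\|^2\le(4j/\mu)\mathbb E_\varepsilon\|p\|^2$, and we iterate. ∎

*Proof of Proposition 2.5-2.* The operator $Q$ acts on a fixed subspace of dimension at most $2m$. Take $j=\lceil\log_2(2m^2)\rceil$ and $\mu=32j$. Then
$$\mathbb P_\varepsilon(\|Q\|>1/2)\le4^j\,\mathbb E_\varepsilon\operatorname{tr}Q^{2j}\le2m2^{-j}\le1/m.$$
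If $\|Q\|\le1/2$, then $B\preceq2(\sum_iP_{x_{i\varepsilon_i}}+\mu I)$, and (1) gives $\sum_if_t^\varepsilon(x_{i,-\varepsilon_i})^2\le4(m+\mu s)$. This sum is always at most $ms$. Divide by $m$ and average. ∎

### 4.2. Residuals at Exceptional Points

From now on fix $j\ge1$, and put
$$L=4\cdot40^{24},\qquad\Lambda=L^j,\qquad\mu=a_0j,$$
where $a_0\ge16L$ is an absolute constant chosen in Section 4.3. Define the exceptional events
$$\mathcal B_i=\bigl\{\varepsilon:\ \|Q^jR_i^*\|_{HS}>4^{-j}\bigr\}.$$
Each is unlikely by Lemma 4.1. The difficulty is to show that the residuals do not concentrate on them.

**Proposition 4.2.** $\ \sum_i\mathbb E_\varepsilon\bigl[W_i^2\mathbf 1_{\mathcal B_i}\bigr]\le C(1+\tau)^44^{-j}m$.

*Proof. Step 1: influential signs.* Set
$$a_{il}=\sum_{r=0}^{j-1}\mathbb E_\varepsilon\|R_lQ^rR_i^*\|_{HS}^2,\qquad J_i=\{l:\ a_{il}>1/\Lambda\}.$$
The matrix $(a_{il})$ is symmetric, and its row sums are at most $j/\mu\le1$ by (6). Hence $|J_i|\le\Lambda$, and each $l$ belongs to at most $\Lambda$ of the sets $J_i$.

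Fix $i$ and write $\varepsilon=(\zeta,\xi)$, where $\zeta$ consists of the signs in $J_i$. Define
$$\Phi(\xi)=\bigl(\mathbb E_\zeta\|Q^jR_i^*\|_{HS}^2\bigr)^{1/2},\qquad\mathcal C_i=\{\xi:\ \Phi(\xi)>2\Lambda^{-1/8}\}.$$

*Step 2: the set $\mathcal C_i$ is extremely small.* For $l\notin J_i$ put
$$q_l(\xi)=\sum_{r<j}\mathbb E_\zeta\|R_lQ^rR_i^*\|_{HS}^2.$$
By Jensen's inequality and Lemma A.1 with $p=4$, $\mathbb E q_l^2\le9^ja_{il}^2$. Therefore $\mathbb E\|q\|_2^2\le9^j/\Lambda$. Lemma 4.1 gives $\mathbb E\Phi^2\le(4/a_0)^j\le1/(4\Lambda)$. By Markov's inequality, the set
$$\mathcal G=\{\xi':\ \Phi(\xi')\le\Lambda^{-1/2},\ \|q(\xi')\|_2\le2\cdot3^j\Lambda^{-1/2}\}$$
has probability at least $1/2$.

Let $\xi,\xi'$ differ on the set $F$, and write $Q=Q(\zeta,\xi)$ and $Q'=Q(\zeta,\xi')$. We have
$$Q^j-Q'^j=\sum_{r<j}Q^{j-1-r}(Q-Q')Q'^r.$$
Using $\|Q\|\le1$, (7) and the Cauchy–Schwarz inequality, we obtain
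$$|\Phi(\xi)-\Phi(\xi')|^2\le4j\sum_{l\in F}q_l(\xi').$$
For $\xi\in\mathcal C_i$ and $\xi'\in\mathcal G$, the left side is at least $\Lambda^{-1/4}$. If $\mathcal C_i$ is nonempty, the weights $q(\xi')/\|q(\xi')\|_2$ show that every $\xi'\in\mathcal G$ has convex distance from $\mathcal C_i$ at least
$$\frac{\Lambda^{1/4}}{8j3^j}\ge4\cdot2^j.$$
Lemma A.3 now gives
$$\mathbb P(\mathcal C_i)\le2\exp(-4\cdot4^j)\le\exp(-4^j).$$

*Step 3: the contribution of $\mathcal C_i$.* By Lemma A.2, (3) and Proposition 3.2-3,
$$\sum_i\mathbb E_\varepsilon\bigl[W_i^2\mathbf 1_{\mathcal C_i}\bigr]\le C4^{-j}(1+\tau)^2m.$$

*Step 4: resampling outside $\mathcal C_i$.* For $\xi\notin\mathcal C_i$, Lemma A.1 with $p=24$ and Markov's inequality give
$$\mathbb P_\zeta(\mathcal B_i)\le\bigl(4^j\,23^{j/2}\,2\Lambda^{-1/8}\bigr)^{24}\le40^{24j}\Lambda^{-3}=4^{-j}\Lambda^{-2}.$$
Let $\varepsilon'=(\zeta',\xi)$, with $\zeta'$ an independent copy of $\zeta$. By Proposition 3.2-4,
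$$W_i(\varepsilon)^2\le2V_i(\varepsilon')^2+2\tau\Lambda\sum_{l\in J_i}V_l(\varepsilon')^2.$$
Given $\xi$, the right side is independent of $\zeta$. Summing over $i$, and using Step 1 and Proposition 3.2-2, we get
$$\sum_i\mathbb E_\varepsilon\bigl[W_i^2\mathbf 1_{\mathcal B_i}\mathbf 1_{\xi\notin\mathcal C_i}\bigr]\le4^{-j}\Lambda^{-2}(2+2\tau\Lambda^2)\sum_l\mathbb E_\varepsilon V_l^2\le C4^{-j}(1+\tau)^4m.$$
Adding Step 3 completes the proof. ∎

### 4.3. Proof of Theorem 2.4

Put $v=B^{1/2}(f_t^\varepsilon-h)$. Write $v^{(i)}$ and $Q^{(i)}$ for the values of $v$ and $Q$ at $\varepsilon^{(i)}$. Define
$$\mathcal T=\mathbb E_\varepsilon\sum_i(f_t^\varepsilon-h)(x_{i,-\varepsilon_i})^2,$$
$$\mathcal S=\mathbb E_\varepsilon\langle v,(I-Q)v\rangle=\mathbb E_\varepsilon\Bigl[\sum_i(f_t^\varepsilon-h)(x_{i\varepsilon_i})^2+\mu\|f_t^\varepsilon-h\|_K^2\Bigr].$$
Then $\mathbb E_\varepsilon\|v\|^2\le\mathcal S+\mathcal T$. Let
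$$Z_i=\|R_i(v-v^{(i)})\|^2=\frac12\sum_\sigma\Delta_t^i(x_{i\sigma})^2.$$
Since $x_{i,-\varepsilon_i}$ is selected by $\varepsilon^{(i)}$,
$$\mathcal T\le2\mathcal S+4\sum_i\mathbb E_\varepsilon Z_i.\tag{8}$$

The variable $Z_i$ is unchanged when the $i$-th sign is reversed, and $Z_i\le U_i^2$. We separate the case where both $\varepsilon$ and $\varepsilon^{(i)}$ lie in $\mathcal B_i$, which gives
$$\mathbb E_\varepsilon Z_i\le2\,\mathbb E_\varepsilon\bigl[Z_i\mathbf 1_{\mathcal B_i^c}\bigr]+4\tau\,\mathbb E_\varepsilon\bigl[W_i^2\mathbf 1_{\mathcal B_i}\bigr].\tag{9}$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $[1/2,2]$ and equal to $1$ on $[3/4,1]$. With $\psi=1-\varphi$,
$$
\begin{aligned}
R_i(v-v^{(i)})={}&R_i\varphi(Q)(v-v^{(i)})+R_i\psi(Q)v-R_i\psi(Q^{(i)})v^{(i)}\\
&+R_i\bigl(\varphi(Q)-\varphi(Q^{(i)})\bigr)v^{(i)}.
\end{aligned}
$$
We bound the sum over $i$ of the mean square of each term, the first one only on $\mathcal B_i^c$.

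*The first term.* Since $\varphi(\lambda)\le|2\lambda|^j$, we have $\|R_i\varphi(Q)\|\le2^{-j}$ on $\mathcal B_i^c$. By (3) and parts 1 and 5 of Proposition 3.2, the contribution is at most
$$4^{-j}\sum_i\mathbb E_\varepsilon\|B^{1/2}\Delta_t^i\|^2\le C\mu4^{-j}(1+\tau)^3m.$$

*The second and third terms.* Their norms have the same distribution. On $[-1,1]$ we have $\psi(\lambda)^2\le4(1-\lambda)$. By (6), each contributes at most $4\mathcal S$.

*The fourth term.* After reversing the $i$-th sign, it becomes $R_i(\varphi(Q^{(i)})-\varphi(Q))v$. Complexify $\mathcal H_K$ and write $\varphi(\lambda)=\int\hat\varphi(\omega)e^{\iota\omega\lambda}d\omega$, where $\iota^2=-1$. Duhamel's formula reads
$$e^{\iota\omega Q^{(i)}}-e^{\iota\omega Q}=-2\iota\omega\varepsilon_i\int_0^1e^{\iota(1-u)\omega Q^{(i)}}Q_i\,e^{\iota u\omega Q}\,du.$$
Since $\|R_i\|^2\le1/\mu$,
$$\bigl\|R_i(\varphi(Q^{(i)})-\varphi(Q))v\bigr\|\le\frac2\mu\int|\omega\hat\varphi(\omega)|\int_0^1\|R_ie^{\iota u\omega Q}v\|\,du\,d\omega .$$
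The vector $e^{\iota u\omega Q}v$ does not depend on $i$. By Minkowski's inequality and (6), the contribution is at most $C\mu^{-2}\mathbb E_\varepsilon\|v\|^2$.

Combining these bounds with (8), (9) and Proposition 4.2 yields
$$\mathcal T\le C\mathcal S+C\mu^{-2}(\mathcal S+\mathcal T)+C\mu4^{-j}(1+\tau)^5m,$$
where $C$ does not depend on $a_0$. Choose $a_0\ge16L$ so that $Ca_0^{-2}\le1/2$, and absorb $\mathcal T$ on the left. Since $\mu4^{-j}\le a_02^{-j}$, dividing by $m$ and averaging over the double sample proves the theorem. ∎

## 5. Lower Bounds for the Sample Error

In this section $K(x,x')=\langle x,x'\rangle$ on the unit ball of $\mathbb R^d$, with standard basis $b_1,\dots,b_d$.

*Proof of Theorem 2.6-1.* Put $\tau_0=\min\{\tau,1\}$ and $d=\lceil m\tau_0\rceil$. Let $x$ be uniform on the basis and let $y$ be an independent random sign. Then $f_t=0$. If $N$ counts the occurrences of $b_1$ in the sample,
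$$\mathbb E\|f_t^{\mathbf z}\|_\rho^2=\mathbb E\Bigl[\frac{(1-r_t(N/m))^2}{N};\ N\ge1\Bigr].$$
The mean $\nu=m/d$ of $N$ satisfies $\nu\ge1$ and $1/(2\tau_0)\le\nu\le1/\tau_0$. The Paley–Zygmund inequality gives $\mathbb P(N>\nu/2)\ge1/8$, and Markov's inequality gives $\mathbb P(N>16\nu)\le1/16$. So with probability at least $1/16$ we have both $1-r_t(N/m)\ge1-e^{-1/4}$ and $1\le N\le16/\tau_0$. ∎

*Proof of Theorem 2.6-2.* Put
$$\ell=\log(2+\min\{\tau,m\}),\qquad d=\lceil m/\ell\rceil,\qquad\delta=\Bigl(1-\frac1{2d}\Bigr)^m,$$
and define $\beta>0$ by $\beta^{-2}=8s(1+d\delta)+2md$.

Give mass $1/(2d)$ to each example $(b_n,0)$, and mass $1/2$ to the example $(\beta\sum_nb_n,\,1)$. The last input lies in the unit ball because $\beta^2d\le1$. This example pushes all coefficients upward, and only the observed basis vectors push back.

Let $p_n$ and $q$ be the empirical frequencies of these examples, and let $N_0$ be the number of unobserved basis vectors. The event $p_1=0$ has probability $\delta$. Conditionally on it, $N_0$ has mean at most $1+d\delta$, and $q\ge1/2$ with probability at least $1/2$. Thus
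$$\Omega=\{p_1=0,\ q\ge1/2,\ N_0\le4(1+d\delta)\}$$
has probability at least $\delta/4$.

Write $f_k^{\mathbf z}=\langle w_k,\cdot\rangle$. The iteration is
$$w_{k+1,n}=(1-\gamma_kp_n)w_{k,n}+\gamma_kq\beta\Bigl(1-\beta\sum_lw_{k,l}\Bigr).$$
We claim that on $\Omega$, for $k\le t$, all coordinates lie in $[0,\beta s_k]$, and those with $p_n>0$ are at most $\beta m$. Indeed, these bounds at step $k$ imply
$$0\le\beta\sum_lw_{k,l}\le\beta^2(sN_0+md)\le\frac12.\tag{10}$$
The recursion then preserves them, because $p_n\ge1/m$ whenever $p_n>0$.

By (10), $w_{t,1}\ge\beta s/4$ on $\Omega$. By symmetry among the coordinates,
$$\mathbb E\|f_t^{\mathbf z}\|_\rho^2\ge\frac12\mathbb Ew_{t,1}^2\ge\frac{\delta\beta^2s^2}{128}=\frac{s}{128\bigl(8/\delta+8d+2d/(\tau\delta)\bigr)}.$$

The inequality $1-x\ge4^{-x}$ on $[0,1/2]$ gives
$$1/\delta\le2^\ell\le(2+\min\{\tau,m\})^{0.7}.$$
Hence $1/\delta\le3\tau$, and also $1/\delta\le Cm/\log(2+m)\le Cd$. The denominator is therefore at most $Cd\le Cm/\ell$, as required. ∎

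## 6. Late Stopping and Consistency

*Proof of Theorem 2.2-1.* Let $s\le Dm$, and let $C_D$ denote constants depending only on $D$. With $\chi_k$ as in (5),
$$d_t=f_t^{\mathbf z}-f_t=-\sum_{k<t}\eta_k\pi_k(T_{\mathbf z})\chi_k.$$
Put $G=(T_{\mathbf z}+(1+s)^{-1}I)^{1/2}$. Theorem 2.4 with $h=f_t$ gives, for every $j\ge1$,
$$\mathbb E\|d_t\|_\rho^2\le C_D\bigl(j\,\mathbb E\|Gd_t\|_K^2+2^{-j}\bigr).$$
It suffices to show that $\mathbb E\|Gd_t\|_K^2\to0$ uniformly in $t$.

For $b>0$ let $\Pi$ be the spectral projection of $T$ on $[b,\infty)$, and set
$$\omega(b)^2=\sup_k\int(f_k(x)-y)^2\|(I-\Pi)K_x\|_K^2\,d\rho .$$
The second factor is at most one. Its mean is the sum of the eigenvalues of $T$ below $b$, which tends to zero with $b$. The polynomials $r_k$ decrease pointwise on $[0,1]$, so $f_k$ converges in $L^2(\rho_X)$ and the first factors are uniformly integrable. Hence $\omega(b)\to0$ as $b\to0$.

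We have $u_k\le1+s$ and $b\Pi\preceq T_{\mathbf z}+\|T-T_{\mathbf z}\|I$. By (2),
$$\|G\pi_k(T_{\mathbf z})\|^2\le\frac2{u_k},\qquad\|G\pi_k(T_{\mathbf z})\Pi\|^2\le\frac2{bu_k}\Bigl(\frac1{u_k}+\|T-T_{\mathbf z}\|\Bigr).$$
Independence of the examples gives
$$\mathbb E\|\chi_k\|_K^2\le m,\qquad\mathbb E\|(I-\Pi)\chi_k\|_K^2\le m\,\omega(b)^2,\qquad\mathbb E\|T-T_{\mathbf z}\|^2\le1/m.$$
The summands of $\chi_k$ have norm at most $2(1+\sqrt s)$. Expanding the fourth moment,
$$\mathbb E\|\chi_k\|_K^4\le3m^2+4m(1+\sqrt s)^2\le C_Dm^2,$$
and so $\mathbb E\bigl[\|T-T_{\mathbf z}\|\,\|\chi_k\|_K^2\bigr]\le C_Dm^{3/2}$.

Split $\chi_k=(I-\Pi)\chi_k+\Pi\chi_k$ and apply Minkowski's inequality:
$$\bigl(\mathbb E\|Gd_t\|_K^2\bigr)^{1/2}\le C_D\sum_{k<t}\gamma_k\Bigl(\frac{\omega(b)}{\sqrt{mu_k}}+\frac1{u_k\sqrt{bm}}+\frac{m^{-3/4}}{\sqrt{bu_k}}\Bigr).$$
By (2) and $u_k^{-1}\le u_k^{-3/4}$, this is at most $C_D(\omega(b)+b^{-1/2}m^{-1/4})$. Let $m\to\infty$ and then $b\to0$. ∎

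For the Gaussian kernel, $\mathcal H_K$ contains every polynomial multiplied by a fixed Gaussian. We use the following consequence.

**Lemma 6.1.** *Let $F\subset(0,1)$ be finite, with labels $\pm1$, and let $a\in F$ have label $-1$. For small $h>0$ give $a+h$ the label $+1$. Let $H_h$ be the span of the $K_x$ with $x\in F\cup\{a+h\}$, and let $I_h\in H_h$ interpolate the labels. Then*

1) *there is $c_F>0$ such that $\sum_{x\in F\cup\{a+h\}}f(x)^2\ge c_Fh^2\|f\|_K^2$ for all small $h$ and all $f\in H_h$;*

2) *as $h\to0$, $hI_h$ converges in $\mathcal H_K$ to a function $g$ with $g|_F=0$ and $g'(a)=2$.*

*Proof.* Consider the basis of $H_h$ formed by the $K_x$, $x\in F$, and $(K_{a+h}-K_a)/h$. It converges to the family formed by the $K_x$, $x\in F$, and $\partial_aK_a$. This family is linearly independent, by Hermite interpolation. Hence the inverse Gram matrices converge, and for $f\in H_h$ and small $h$,
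$$\|f\|_K^2\le C_F\Bigl(\sum_{x\in F}f(x)^2+\frac{(f(a+h)-f(a))^2}{h^2}\Bigr).$$
This gives part 1. The inner products of $hI_h$ with the basis vectors are $\pm h$ and $2$, which gives part 2. ∎

*Proof of Theorem 2.2-2.* We build an atomic distribution in stages. Begin with one labeled point of $(0,1)$, which will receive all mass left over. After stage $n$, the total mass of future atoms will be at most $p_n$, where $p_0=1/2$. In particular the first point has mass at least $1/2$.

At stage $n$, add a new point $a$ with label $-1$ and mass $p_{n-1}/4$. Let $F$ be the set of points chosen so far, and let $w>0$ be a lower bound for their masses. Take $g$ from Lemma 6.1, and choose $x^*\in(0,1)$ with $g(x^*)\ne0$.

Next choose $m=m_n$, with $m$ and $\tau=s/m$ as large as required below, where $s=s_{t(m)}$. Put
$$h=(ms)^{-1/4},\qquad p_n=\frac1{nm}\le\frac{p_{n-1}}4.$$
Add the point $a+h$ with mass $p_{n-1}/4$ and the point $x^*$ with mass $p_n$, both with label $+1$. For large $m$ all points are distinct and lie in $(0,1)$. The mass restriction is respected because $p_{n-1}/2+2p_n\le p_{n-1}$.

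With probability at least $1-2/n$, a sample of size $m$ contains neither $x^*$ nor any later atom. For large $m$, Chebyshev's inequality shows that with probability at least $1-1/n$, each point of $F\cup\{a+h\}$ has frequency at least $w/2$. On these two events $f_t^{\mathbf z}-I_h=-r_t(T_{\mathbf z})I_h$. Since $sh^2=\sqrt\tau$, Lemma 6.1-1 gives
$$\|hf_t^{\mathbf z}-hI_h\|_K\le e^{-wc_F\sqrt\tau/2}\|hI_h\|_K.$$
By Lemma 6.1-2, for large $m$ and $\tau$ we have $|hf_t^{\mathbf z}(x^*)|\ge|g(x^*)|/2$. Consequently
$$\|f_t^{\mathbf z}\|_\rho^2\ge\frac{p_ng(x^*)^2}{4h^2}=\frac{g(x^*)^2\sqrt\tau}{4n}\ge n$$
once $\tau$ is large enough. This holds with probability at least $1-3/n$. ∎

*Proof of Theorem 2.2-3.* The space $\mathcal H_K$ is dense in $L^2(\rho_X)$, so $f_t\to f_\rho$ when $s_t\to\infty$. Sufficiency follows from part 1.

Part 2 shows that $s_{t(m)}=O(m)$ is necessary. If $s_{t(m)}$ is bounded along a subsequence, the corresponding iterates are uniformly Lipschitz by (1). They cannot converge to $f_\rho(x)=\operatorname{sign}(x-1/2)$ when $\rho_X$ is uniform. ∎

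## 7. Connection to Tikhonov Regularization

Let $f^{\mathbf z}$ and $f$ minimize the empirical and true square risks, each with the penalty $s^{-1}\|\cdot\|_K^2$.

**Theorem 7.1.** *For $s\ge1$ and $\tau=s/m$, the Main Theorem holds with $f^{\mathbf z},f$ in place of $f_t^{\mathbf z},f_t$.*

*Proof.* The bounds (1) remain true. The optimality condition
$$f^{\mathbf z}=-\tau\sum_i(f^{\mathbf z}(x_i)-y_i)K_{x_i}$$
is a single implicit gradient step. Accordingly, replace each sequence in Section 3 by one number, with $[a]=\sqrt\tau|a|$. Every difference considered there now satisfies $d=-\tau(Ad+\chi)$, with the same $A$ and the same formula for $\chi$. Taking the inner product with $d$ gives
$$\|d\|_K^2+\tau\langle d,Ad\rangle_K\le\tau^2\|\chi\|_K^2.$$
This replaces both parts of Lemma 3.1, so Propositions 3.2 and 2.5-1 follow as before. Section 4 uses only (1), (3) and Proposition 3.2, so the upper bound follows.

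In the proof of Theorem 2.6-1, replace $1-r_t(N/m)$ by $\tau N/(1+\tau N)$. This is at least $1/5$ on the event used there.

In the proof of Theorem 2.6-2, the coefficients are $w_n=q\beta r/(p_n+1/s)$, where on $\Omega$
$$r=\Bigl(1+q\beta^2\sum_n\frac1{p_n+1/s}\Bigr)^{-1}\ge\bigl(1+\beta^2(sN_0+md)\bigr)^{-1}\ge\frac12.$$
Thus $w_1\ge\beta s/4$ on $\Omega$, and the rest of the proof is unchanged. ∎

## Appendix: Three Inequalities on the Discrete Cube

Here $\varepsilon$ is uniform on $\{\pm1\}^n$.

**Lemma A.1 (Hypercontractivity).** *If $F$ is a polynomial of degree at most $j$ with values in a Hilbert space, and $p\ge2$, then*
$$(\mathbb E\|F\|^p)^{1/p}\le(p-1)^{j/2}(\mathbb E\|F\|^2)^{1/2}.$$

The scalar case is [O'Donnell 2014, Theorem 9.21]. The vector case follows by Minkowski's inequality in $L^{p/2}$.

**Lemma A.2.** *If $\mathbb P(\mathcal C)\le e^{-u}$ with $u>0$, then every real function $W$ satisfies*
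$$u\,\mathbb E[W^2\mathbf 1_{\mathcal C}]\le\mathbb EW^2+\frac12\sum_l\mathbb E\bigl(W(\varepsilon)-W(\varepsilon^{(l)})\bigr)^2.$$

*Proof.* By the duality formula for entropy, the left side is at most
$$\operatorname{Ent}(W^2)+\mathbb EW^2\cdot\log\mathbb Ee^{u\mathbf 1_{\mathcal C}}.$$
The logarithm is at most $\log2$. The logarithmic Sobolev inequality bounds $\operatorname{Ent}(W^2)$ by the last term of the statement [Boucheron, Lugosi, and Massart 2013, Theorems 4.13 and 5.1]. ∎

**Lemma A.3 (Talagrand).** *For a nonempty set $\mathcal C$, define the convex distance*
$$d(\varepsilon,\mathcal C)=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \min_{\varepsilon'\in\mathcal C}\ \sum_{l:\,\varepsilon_l\ne\varepsilon'_l}\alpha_l .$$
*Then $\mathbb P(\mathcal C)\,\mathbb P(d(\varepsilon,\mathcal C)\ge u)\le e^{-u^2/4}$ for all $u>0$.*

See [Boucheron, Lugosi, and Massart 2013, Theorem 7.9].
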